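# On Alphabet Size of Nonlinear Network Coding: No Bound in Terms of the Number of Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multicast network with $R$ receivers that meets the min-cut condition is linearly solvable over every finite field with at least $R$ elements. This paper shows that for general alphabets there is no threshold depending only on $R$, even when arbitrary nonlinear codes are allowed. The obstruction is a transitive permutation group that appears along every long chain of Latin squares. In particular, i) for every odd prime power $q$, there is a network with *three* receivers that is linearly solvable over every field except GF(2) but has no solution over $2q$ symbols, and ii) for every $v\ge2$ there is a number $R(v)$ such that, for every prime power $q$ coprime to $v$, some network with at most $R(v)$ receivers has no solution over $vq$ symbols. Using the classification of finite simple groups, we further prove that the sizes which fail for three receivers have positive lower density, and that the upper density of the sizes which serve all networks with $R$ receivers tends to zero as $R$ grows. The networks depend on the alphabet size, but their number of receivers does not.

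## I. Introduction

Consider a single-source multicast network in which every edge carries one symbol of a finite alphabet, and every receiver has enough edge-disjoint paths from the source to collect the whole message. Li, Yeung and Cai [1] proved that such a network has a linear solution over every sufficiently large finite field. Jaggi *et al.* [2] showed that GF($q$) suffices as soon as $q\ge|T|$, where $T$ is the set of receivers. This bound does not depend on the topology or on the rate. An alphabet can therefore be chosen from the number of receivers alone.

Below this bound, a larger field need not be a better one. The first examples are due to Sun, Yin, Li and Long [3]. Sun, Li and Li [4] explained them through a class $\mathcal N_{\omega,\mathbf d}$ of networks whose coding nodes form a cycle. The coefficients along the cycle generate a product set in GF($q$)$^\times$, and the stabilizer of this set decides linear solvability. Vector linear codes on the same class were studied in [5]. All of these failures occur at sizes smaller than $|T|$.

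Less is known when the alphabet size $n$ is not a prime power. Running linear codes side by side gives a solution if every prime power in the factorization of $n$ is at least $|T|$. This is the analogue of MacNeish's construction of orthogonal Latin squares [6]. For Latin squares, the conjectures of Euler and MacNeish that nothing better is possible are false [7], and any fixed number of mutually orthogonal squares exists for all large orders [8].

Networks with two source symbols are governed by orthogonal Latin squares [9], [10]. For them, every alphabet that is large enough in terms of $|T|$ admits a solution. The known example of Dougherty, Freiling and Zeger [10] fails exactly at sizes 2 and 6. Solvability of non-multicast networks can depend on the arithmetic of $n$ at every scale [11], but those constructions do not apply to multicast.

It is thus natural to expect that nonlinear codes extend the theorem of [2] to all alphabets, with $|T|$ replaced by some function of $|T|$. This paper shows that they do not. Call $n$ *$R$-universal* if every multicast network with at most $R$ receivers is solvable over $n$ symbols. The results are as follows.

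- In Sec. II, we construct networks $\mathcal C_L$ with three receivers and show that every solution for large $L$ gives rise to a transitive permutation group on the alphabet. This group is a nonlinear counterpart of the stabilizer used in [4].
- In Sec. III, we formulate a subgroup orbit criterion and deduce that $2q$ is not 3-universal for any odd prime power $q$. The number three is best possible, because every $n$ is 2-universal. The same sizes fail for $\mathcal N_{\omega,\mathbf d}$ when $\omega$ is large.
- In Sec. IV, we replace the factor 2 by an arbitrary $v\ge2$. There is a number $R(v)$ such that $vq$ is not $R(v)$-universal for any prime power $q$ coprime to $v$. For instance, one fixed number of receivers defeats all sizes $3\cdot2^k$.
- In Sec. V, we prove that the sizes which are not 3-universal have positive lower density, and that the upper density of the $R$-universal sizes tends to zero as $R\to\infty$. These two statements are the only ones that use the classification of finite simple groups.

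To summarize, the factorization of the alphabet size is an obstacle for all codes, and not only for linear ones. Our networks grow with $n$. We do not decide whether a single multicast network can fail for infinitely many sizes.

## II. A Role of Transitive Groups in Solvability of Multicast Networks

**Conventions.** A *multicast network* is a finite directed acyclic multigraph with a source $s$ of out-degree $\omega$ and a set $T$ of receivers, each reached from $s$ by $\omega$ edge-disjoint paths. Let $A$ be an alphabet of size $n\ge2$. The source holds a message in $A^\omega$. A *code* over $A$ puts one symbol of $A$ on every edge. This symbol is an arbitrary function of the symbols entering the tail of the edge, or of the message if the tail is $s$. The code is a *solution* if every receiver can recover the message.

In a solution, the symbols leaving $s$ are in bijection with the message, so we identify the two. We may also assume that a node with one incoming edge forwards its symbol unchanged. A *coding node* is a node with a single outgoing edge, followed by such a forwarding node. All its successors thus see the same symbol.

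A permutation $\sigma$ of $A$ is identified with the $n\times n$ matrix having 1 in the positions $(\sigma(a),a)$ and 0 elsewhere. Composition is then matrix multiplication, and $\operatorname{tr}\sigma$ is the number of fixed points. A set of permutations is *transitive* if, for all $a,b\in A$, some member maps $a$ to $b$. An *affine combination* is a rational linear combination whose coefficients sum to 1. Finally, $\kappa(n)$ denotes the smallest of the factors $p^e$ in the prime factorization of $n$.

We first record what linear codes provide.

**Proposition 1.** Every $n$ is $\kappa(n)$-universal. In particular, every $n$ is 2-universal, and every $n\not\equiv2\pmod4$ is 3-universal.

*Proof.* By [2], a network with at most $\kappa(n)$ receivers is linearly solvable over GF($p^e$) for every factor $p^e$ of the prime factorization of $n$. Use these solutions in parallel on the product of the fields. ∎

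**Algorithm 1.** Given $L\ge1$, the following steps construct a network $\mathcal C_L$ with $\omega=L+2$.

*Step 1.* Create a source with edges to $L+2$ forwarding nodes. Denote their symbols by $x,y_1,\dots,y_L,y'$, and write $u_0=x$.

*Step 2.* For $1\le t\le L$, create a coding node with inputs $u_{t-1},y_t$ and output $u_t=f_t(u_{t-1},y_t)$.

*Step 3.* Create a coding node with output $u'=f'(x,y')$, and one with output $z=g(u_L,u')$.

*Step 4.* Create three receivers, which get the symbols
$$
t_1:\ (y_1,\dots,y_L,u',z),\qquad t_2:\ (u_1,\dots,u_L,y',z),\qquad t_3:\ (y_1,\dots,y_L,y',z). \qquad\blacksquare
$$

Each receiver has $\omega$ edge-disjoint paths. Apart from the source symbols that they get directly, $t_1$ uses $y'\to u'$ and $x\to u_1\to\dots\to u_L\to z$; $t_2$ uses the paths $y_t\to u_t$ and $x\to u'\to z$; and $t_3$ uses $x\to u'\to z$. Over any field other than GF(2), a linear solution is
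$$
u_t=u_{t-1}+y_t,\qquad u'=x+y',\qquad z=u_L+\alpha u',\qquad \alpha\notin\{0,-1\}.
$$

An arbitrary solution has the following structure.

**Lemma 2.** If $\mathcal C_L$ is solvable over $A$, then there are transitive sets $\Sigma_1,\dots,\Sigma_L$ of permutations of $A$, and a permutation $\tau$, such that
$$
\operatorname{tr}(\tau\sigma_L\cdots\sigma_1)=1\qquad\text{for all }\sigma_1\in\Sigma_1,\dots,\sigma_L\in\Sigma_L. \tag{1}
$$

*Proof.* If a composition of maps between finite sets of the same size is injective, then each of the maps is a bijection. We use this repeatedly.

Fix $y_1,\dots,y_L$. Since $t_1$ can decode, both maps in
$$(x,y')\mapsto(u_L,u')\mapsto(z,u')$$
are bijections. The first shows that $x\mapsto u_L$ is onto, so each $f_t(\cdot,y_t)$ is a permutation. The second shows that each $g(\cdot,u')$ is a permutation. Put $\Sigma_t=\{f_t(\cdot,y):y\in A\}$.

Now fix $y'$ instead. Since $t_2$ can decode, both maps in
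$$(x,y_1,\dots,y_L)\mapsto(u_1,\dots,u_L,u')\mapsto(u_1,\dots,u_L,z)$$
are bijections. The first shows that $f'(\cdot,y')$ is a permutation and that $(u_0,\dots,u_L)$ takes every value in $A^{L+1}$. Hence each $\Sigma_t$ is transitive. The second shows that each $g(u_L,\cdot)$ is a permutation.

Choose $c\in A$ and put $\varphi=f'(\cdot,c)$. Because $g$ is a permutation in each argument, there is a permutation $\psi$ such that $g(u,u')=c$ exactly when $u'=\psi(u)$. Since $t_3$ can decode, for $y'=c$ and any $y_1,\dots,y_L$ there is exactly one $x$ with $z=c$. That is, exactly one $x$ satisfies $\varphi(x)=\psi\sigma_L\cdots\sigma_1(x)$. This is (1) with $\tau=\varphi^{-1}\psi$. ∎

Condition (1) uses each set $\Sigma_t$ only once, and the sets need not be related to each other. Nevertheless, a long product forces a group to appear. For a permutation group $U$ on $A$, write
$$
E_U=\frac1{|U|}\sum_{h\in U}h .
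$$
The $(a,b)$ entry of $E_U$ is $1/|O|$ if $a$ and $b$ lie in the same orbit $O$, and is 0 otherwise.

**Lemma 3.** Let $\Sigma_1,\dots,\Sigma_L$ be transitive sets of permutations of $A$, with $L\ge n^2$. There are a transitive group $G$ on $A$ and permutations $\pi,\pi'$ such that, for every subgroup $U$ of $G$, the matrix $\pi'E_U\pi$ is an affine combination of products $\sigma_L\cdots\sigma_1$ with $\sigma_t\in\Sigma_t$.

*Proof.* Let $X_t$ be the rational span of all products $\sigma_t\cdots\sigma_1$, and let $X_0$ be the span of the identity. For $\sigma\in\Sigma_t$ we have $\sigma X_{t-1}\subseteq X_t$, so
$$1=\dim X_0\le\dim X_1\le\dots\le\dim X_L\le n^2 .$$
Thus $\dim X_{t-1}=\dim X_t$ for some $t$. For this $t$ we have $\sigma X_{t-1}=X_t$ for every $\sigma\in\Sigma_t$. The group $G$ generated by all $\sigma^{-1}\sigma'$ with $\sigma,\sigma'\in\Sigma_t$ therefore satisfies $GX_{t-1}=X_{t-1}$. It is transitive because $\Sigma_t$ is.

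Fix one $\sigma_i$ in each $\Sigma_i$, and put $\pi=\sigma_{t-1}\cdots\sigma_1$ and $\pi'=\sigma_L\cdots\sigma_t$. Then $E_U\pi\in X_{t-1}$, so $\pi'E_U\pi\in X_L$. This matrix and all the products have row sums 1. Hence the coefficients in its expansion sum to 1. ∎

## III. A Subgroup Orbit Criterion

The group $G$ in Lemma 3 is chosen by the code, and we know nothing about it except its degree. We therefore need a property shared by all transitive groups of a given degree.

**Definition 4.** Let $v\ge2$ be a divisor of $n$. The pair $(n,v)$ satisfies the *subgroup orbit criterion* if

$(*)$ every transitive permutation group of degree $n$ has a subgroup of order coprime to $v$ with at most $v$ orbits.

**Proposition 5.** Let $G$ be transitive of degree $n$, let $q=p^e$ divide $n$, and let $Q$ be a Sylow $p$-subgroup of $G$. Then every orbit of $Q$ has length divisible by $q$. Consequently, $(vq,v)$ satisfies the criterion whenever $v\ge2$ and $q$ is a prime power coprime to $v$.

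*Proof.* Let $G_a$ and $Q_a$ be the stabilizers of a point $a$. Then
$$|G:Q|\,|Q:Q_a|=|G:Q_a|=n\,|G_a:Q_a| .$$
Since $p$ does not divide $|G:Q|$, the orbit length $|Q:Q_a|$ is divisible by $q$. When $n=vq$, there are thus at most $v$ orbits. ∎

For $v=2$ the criterion leads to a parity contradiction. The final count is the classical one by which the table of a group of order $2$ modulo $4$ has no orthogonal mate (see [12]). Lemma 3 makes it available when no group is given.

**Theorem 6.** Suppose that $(n,2)$ satisfies the subgroup orbit criterion and that $L\ge n^2$. Then (1) cannot hold for any transitive sets $\Sigma_1,\dots,\Sigma_L$ and any permutation $\tau$ on $n$ symbols. In particular, $\mathcal C_L$ has no solution over $n$ symbols.

*Proof.* Suppose that (1) holds. Take $G,\pi,\pi'$ from Lemma 3, and let $U\le G$ have odd order and at most two orbits. The orbits have odd length and $n$ is even. So there are exactly two orbits $O_1,O_2$, of odd lengths $m_1,m_2$ with $m_1+m_2=n$.

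Equation (1) passes to affine combinations, so $\operatorname{tr}(\tau\pi'E_U\pi)=1$. With $\gamma=\pi\tau\pi'$, this reads
$$
1=\operatorname{tr}(E_U\gamma)=\frac{|\gamma(O_1)\cap O_1|}{m_1}+\frac{|\gamma(O_2)\cap O_2|}{m_2}.
$$
Let $k$ be the number of points that $\gamma$ moves from $O_1$ to $O_2$. Being a permutation, $\gamma$ also moves $k$ points from $O_2$ to $O_1$. Hence $1=2-k/m_1-k/m_2$, that is,
$$kn=m_1m_2 .$$
The left side is even and the right side is odd, a contradiction. The last assertion follows from Lemma 2. ∎

**Corollary 7.** For every odd prime power $q$, the three-receiver network $\mathcal C_L$ with $L=4q^2$ is linearly solvable over every field except GF(2), and has no solution over $2q$ symbols. Consequently, there is no function $F$ such that every multicast network is solvable over all alphabets of size at least $F(|T|)$.

For instance, neither the ten decimal digits nor the twenty-six letters suffice for all networks with three receivers.

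The theorem also applies to the class $\mathcal N_{\omega,\mathbf d}$ of [4]. There the source symbols $x_i$ are indexed modulo $\omega$. For each $i$, there are $d_i\ge2$ symbols $f_{i,j}(x_{i-1},x_i)$. A receiver is attached to every set of $\omega$ such symbols that has maximum flow $\omega$.

**Corollary 8.** If $(n,2)$ satisfies the criterion and $\omega\ge n^2$, then no network $\mathcal N_{\omega,\mathbf d}$ has a solution over $n$ symbols.

*Proof.* Suppose that there is a solution. For each $i$, one receiver gets $f_{i,1},f_{i,2},f_{i+1,1},\dots,f_{i+\omega-2,1}$. Its first three symbols take all $n^3$ values and depend only on $x_{i-1},x_i,x_{i+1}$, so they determine these three variables. Hence $f_{i+1,1}$ is a permutation in its second argument. By symmetry, it is also a permutation in its first.

For each $c\in A$, the equation $f_{i,1}=c$ therefore defines a permutation $x_{i-1}\mapsto x_i$. These permutations form a transitive set $\Sigma_i$. The receiver of $f_{1,1},\dots,f_{\omega,1}$ now gives (1) with $L=\omega$ and $\tau$ the identity, contrary to Theorem 6. ∎

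**Remark.** Condition (1) follows in the same way from a representation of the whirl matroid of rank $L$ by partitions [13]. Thus the whirl of rank 100 has no such representation on 10 symbols. As I recall it, [14] asserts that every whirl has one for all $n\ge3$ with $n\ne6$. I have not been able to recheck that paper. If the recollection is right, the assertion fails for large rank. ∎

## IV. Construction of Unsolvable Networks with a Bounded Number of Receivers

For $v>2$ a single cycle is not enough, since $\mathcal C_L$ is solvable over every field with at least three elements. However, the criterion still lets us replace a long chain by a matrix of rank at most $v$ whose denominators are coprime to $v$. We next join many chains, so that these small matrices must satisfy more trace equations than they can.

**Algorithm 2.** Given $K\ge2$ and $L\ge1$, the following steps construct a network $\mathcal M_{K,L}$.

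*Step 1.* Form a graph $\Gamma$ from $K$ disjoint paths, each with $L$ edges. Path $a$ runs from a vertex $\alpha_a$ to a vertex $\beta_a$. For all $a\ne b$, add an edge $\{\beta_a,\alpha_b\}$, called a *link*.

*Step 2.* Create one source symbol $x_i$ for each vertex $i$ of $\Gamma$, so that $\omega=K(L+1)$. For each edge $e=\{i,j\}$, create a coding node with output $f_e(x_i,x_j)$.

*Step 3.* Let $F$ be a set of edges of $\Gamma$, oriented so that their heads are distinct. By the *receiver of $F$* we mean a node that gets $f_e$ for all $e\in F$, and $x_i$ for every vertex $i$ that is not a head.

*Step 4.* The maximum degree of $\Gamma$ is $K$, so its edges can be split greedily into at most $2K$ matchings. For each matching, choose an orientation. Create the receivers of this orientation and of its reverse.

*Step 5.* For each sequence $a_1,\dots,a_k$ of $k\ge2$ distinct paths, create the receiver of the directed cycle that traverses these paths in order, joined by links. ∎

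Each receiver has $\omega$ edge-disjoint paths, since the symbol at the head of $e$ can be routed through $f_e$. The number of receivers is at most $4K+3\cdot K!$, whatever the value of $L$.

The small matrices are handled by the next lemma. Write $\mathbb Z_{(p)}$ for the ring of rationals whose denominators are not divisible by the prime $p$, and $\mathbf 1$ for an all-ones column vector.

**Lemma 9.** For every $v\ge2$ and every prime $p$, there is a $K\ge2$ for which the following data do not exist:

a) for $1\le a\le K$, a row vector $w_a$ of length $r_a\in\{1,\dots,v\}$, whose entries are integers not divisible by $p$ and whose sum is divisible by $p$;

b) for $a\ne b$, an $r_b\times r_a$ matrix $M_{ab}$ over $\mathbb Z_{(p)}$ with $M_{ab}\mathbf 1=\mathbf 1$ and $w_bM_{ab}=w_a$, such that
$$
\operatorname{tr}\big(M_{a_ka_1}M_{a_{k-1}a_k}\cdots M_{a_1a_2}\big)=1 \tag{2}
$$
for every sequence $a_1,\dots,a_k$ of $k\ge2$ distinct indices.

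*Proof.* See Appendix A. ∎

**Theorem 10.** For every $v\ge2$ there is a number $R(v)$ with the following property. If $(n,v)$ satisfies the subgroup orbit criterion, then some multicast network with at most $R(v)$ receivers has no solution over $n$ symbols.

*Proof.* Let $p$ be the least prime factor of $v$. Take $K$ from Lemma 9 and put $R(v)=4K+3\cdot K!$. Suppose that $\mathcal M_{K,L}$, with $L=n^2$, has a solution over an alphabet $A$ of size $n$.

The receivers of Step 4 force every $f_e$ to be a permutation in each argument. For each $c\in A$, the equation $f_e=c$ thus defines a permutation from the symbol at one end of $e$ to the symbol at the other. These permutations form a transitive set.

Orient path $a$ from $\alpha_a$ to $\beta_a$, and let $\mathcal P_a$ be the set of products of such permutations along it. For the link from $\beta_a$ to $\alpha_b$, fix one such permutation $Y_{ab}$. For a receiver of Step 5, each choice of the values $f_e$ on its cycle comes from exactly one choice of the symbols $x_i$ on that cycle. Hence
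$$
\operatorname{tr}\big(Y_{a_ka_1}\Pi_{a_k}\cdots Y_{a_1a_2}\Pi_{a_1}\big)=1\qquad\text{for all }\Pi_{a_i}\in\mathcal P_{a_i}. \tag{3}
$$

Apply Lemma 3 and then $(*)$ to each path $a$. We obtain permutations $\pi_a,\pi'_a$ and a group $U_a$, of order coprime to $v$ and with $r_a\le v$ orbits, such that $\pi'_aE_{U_a}\pi_a$ is an affine combination of members of $\mathcal P_a$. The paths in (3) are distinct, so we may substitute one path at a time. Thus (3) also holds with $\Pi_a=\pi'_aE_{U_a}\pi_a$ for all $a$.

Let $C_a$ be the $n\times r_a$ matrix whose columns are the indicator vectors of the orbits of $U_a$. Let $w_a=\mathbf 1^{\mathsf T}C_a$ be the vector of orbit lengths, and put $D_a=\operatorname{diag}(w_a)^{-1}C_a^{\mathsf T}$. Then
$$
E_{U_a}=C_aD_a,\qquad C_a\mathbf 1=\mathbf 1,\qquad D_a\mathbf 1=\mathbf 1,\qquad w_aD_a=\mathbf 1^{\mathsf T}.
$$
The orbit lengths divide $|U_a|$, so none is divisible by $p$, and $D_a$ has entries in $\mathbb Z_{(p)}$. Their sum is $n$, which is divisible by $p$. Define
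$$M_{ab}=D_b\,\pi_bY_{ab}\pi'_a\,C_a .$$
The middle factor is a permutation matrix, so $M_{ab}\mathbf 1=\mathbf 1$ and $w_bM_{ab}=w_a$. By cyclic invariance of the trace, (3) becomes (2). This contradicts Lemma 9. ∎

Combining the theorem with Propositions 1 and 5 gives the following.

**Corollary 11.** If $v\ge2$ and $q$ is a prime power coprime to $v$, then $vq$ is not $R(v)$-universal. In particular, if $n$ has exactly two distinct prime factors, then $n$ is $\kappa(n)$-universal but not $R(\kappa(n))$-universal.

Among sizes with two distinct prime factors, the number of receivers that can always be served therefore tends to infinity if and only if the *smaller* prime power does. The value of $R(v)$ comes from Ramsey's theorem, and no attempt is made to optimize it.

## V. Density of Universal Alphabet Sizes

For fixed $v$, the sizes in Proposition 5 have density zero. To reach typical sizes, we need one subgroup that does the work of the Sylow subgroups for all large primes at once. The obstacle is a non-abelian simple composition factor. Alternating groups in their natural action can be removed, and all other actions have rare degrees.

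Let $\mathcal E$ be the set consisting of

- the numbers $r(r-1)$ with $r\ge8$, and
- the indices $|S:M|$, where $M$ is a maximal subgroup of a non-abelian finite simple group $S$, and $(S,M)$ is not an alternating group together with a point stabilizer of its natural action.

**Lemma 12.** Let $D\ge7$. Suppose that $n$ has a prime factor at most $D$, and has no divisor $e\in\mathcal E$ with $e\ge D$. Let $v$ be the largest divisor of $n$ whose prime factors are all at most $D$. Then $(n,v)$ satisfies the subgroup orbit criterion.

*Proof.* See Appendix B. ∎

**Lemma 13.** Let $\delta(D)$ be the upper density of the integers that have a divisor $e\in\mathcal E$ with $e\ge D$. Then $\delta(D)\to0$ as $D\to\infty$.

*Proof.* See Appendix C. The proof cites two consequences of the classification of finite simple groups. ∎

**Theorem 14.**

a) The sizes that are not 3-universal have positive lower density.

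b) The upper density of the $R$-universal sizes tends to 0 as $R\to\infty$.

*Proof.* a) For a finite set $\mathcal F$ of positive integers, let $t(\mathcal F)$ be the density of the integers divisible by no member of $\mathcal F$. Behrend's inequality [15] states that $t(\mathcal F\cup\mathcal F')\ge t(\mathcal F)\,t(\mathcal F')$.

Choose $D\ge7$ with $\delta(D)\le1/4$. Let $\mathcal F$ be the set of primes at most $D$, and put $\eta=t(\mathcal F)>0$. Choose $D'>D$ with $\delta(D')\le\eta/8$, and put
$$\mathcal F'=\{e/\gcd(e,2):\ e\in\mathcal E,\ D\le e<D'\}.$$
An integer $e$ divides $2m$ exactly when $e/\gcd(e,2)$ divides $m$. So $t(\mathcal F')\ge1-2\delta(D)\ge1/2$, and $t(\mathcal F\cup\mathcal F')\ge\eta/2$.

From the integers $m$ with no divisor in $\mathcal F\cup\mathcal F'$, remove those for which $2m$ has a divisor $e\in\mathcal E$ with $e\ge D'$. The removed set has upper density at most $2\delta(D')\le\eta/4$. The remaining $m$ thus have lower density at least $\eta/4$. For each of them, $(2m,2)$ satisfies the criterion by Lemma 12, and $2m$ is not 3-universal by Theorem 6.

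b) Let $\varepsilon>0$. Choose $D\ge7$ so that $\delta(D)<\varepsilon/3$ and $\prod_{p\le D}(1-1/p)<\varepsilon/3$. Let $v(n)$ be the largest divisor of $n$ whose prime factors are at most $D$. The reciprocals of the integers with no prime factor above $D$ have a finite sum. Hence, for some $V\ge2$, the integers with $v(n)>V$ have upper density below $\varepsilon/3$.

Outside a set of upper density less than $\varepsilon$, Lemma 12 therefore applies with $2\le v(n)\le V$. By Theorem 10, none of these $n$ is $R$-universal once $R\ge\max_{2\le v\le V}R(v)$. ∎

In the other direction, Proposition 1 shows that the $R$-universal sizes have lower density at least $\prod_{p<R}(1-1/p)>0$. The limit in part b) is thus not attained for any fixed $R$.

Our results fall short of a complete classification, because Lemma 12 excludes the sizes with a large divisor in $\mathcal E$.

**Problem.** Does every $n\equiv2\pmod4$ fail to be 3-universal? More generally, is there a function $F$ such that no $n$ is $F(\kappa(n))$-universal?

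## VI. Summary

This paper shows that the number of receivers does not determine how large a general alphabet must be for multicast network coding. A long chain of coding nodes forces a transitive group on the alphabet. Averaging over a suitable subgroup compresses the chain to a matrix of bounded rank, and a bounded number of receivers then produces a contradiction modulo a power of a small prime.

Three receivers rule out every size $2q$ with $q$ an odd prime power, and indeed a set of sizes of positive lower density. With more receivers, the upper density of the sizes that always work tends to zero. It remains open whether the smallest prime power in the factorization governs all sizes, and whether one fixed multicast network can be unsolvable over infinitely many alphabet sizes.

## Appendix. Lemma Proofs

### A. Proof of Lemma 9

Put $P=p^v$, so that $P>v$, and reduce all matrices modulo $P$. There are finitely many square matrices of size at most $v$ over $\mathbb Z/P\mathbb Z$, and each has an idempotent power. So there is an $\ell\ge2$ such that the $\ell$-th power of each of them is idempotent.

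Suppose that the data exist. Colour each pair $a<b$ by
$$(r_a,\ r_b,\ w_a,\ w_b,\ M_{ab},\ M_{ba}),$$
with the vectors and matrices taken modulo $P$. The number of colours is bounded in terms of $v$ and $p$. By Ramsey's theorem, if $K$ is large enough, there are $2\ell$ indices all of whose pairs have the same colour.

Since $2\ell\ge3$, some index is the smaller member of one pair and the larger member of another. So all $2\ell$ indices have the same length $r$ and the same vector $w$ modulo $P$. Moreover, there are $r\times r$ matrices $M^+,M^-$ with $M_{ab}\equiv M^+$ and $M_{ba}\equiv M^-$ whenever $a<b$ are among these indices.

Arrange the $2\ell$ indices in a sequence that alternates between the lower half and the upper half, starting in the lower half. Then (2) gives
$$\operatorname{tr}W\equiv1\pmod P,\qquad\text{where } W=(M^-M^+)^\ell .$$
The matrix $W$ is idempotent over the local ring $\mathbb Z/P\mathbb Z$, so its image and kernel are free. It is therefore similar to a diagonal matrix with $k$ ones and $r-k$ zeros. From $k\equiv1\pmod P$ and $0\le k\le v<P$ we get $k=1$.

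Now reduce modulo $p$. The matrix $W$ has rank one and $W\mathbf 1=\mathbf 1$, so $W=\mathbf 1z$ for some row vector $z$. Since $wW=w$,
$$w=(w\mathbf 1)\,z\equiv0\pmod p .$$
But no entry of $w$ is divisible by $p$. This is a contradiction. ∎

### B. Proof of Lemma 12

Let $G$ be transitive of degree $n$. By passing to a subgroup, we may assume that no proper subgroup of $G$ is transitive.

*Claim: no non-abelian composition factor of $G$ has order divisible by a prime larger than $D$.*

Suppose otherwise. Then $G$ has a chief factor $N/N'=S_1\times\dots\times S_k$, where the $S_i$ are copies of a non-abelian simple group $S$ whose order has a prime factor larger than $D$. Every proper subgroup of $S$ has index larger than $D$, because $S$ acts faithfully on its cosets.

Let $\Delta$ be the set of orbits of $N'$. The orbits of a normal subgroup of a transitive group have equal length. Applying this to $N'$, to $N$, and to $S_i$ within an orbit of $N/N'$, we see that every orbit of $S_i$ on $\Delta$ has length dividing $n$.

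We first determine these orbits. Let $H<S_i$ be the stabilizer of a point in a nontrivial orbit, and let $M\ge H$ be a maximal subgroup of $S_i$. The index of $M$ divides $n$ and exceeds $D$, so it is not in $\mathcal E$. Hence $S$ is an alternating group $A_r$ with $r>D\ge7$, and $M=A_{r-1}$.

If $H\ne M$, take a maximal subgroup $M'$ of the simple group $M$ with $H\le M'$. Its index in $M$ divides $n$ and is at least $r-1\ge D$. So $M'=A_{r-2}$, and $r(r-1)$ divides $n$, which is also excluded. Thus every nontrivial orbit of every $S_i$ carries the natural action of $A_r$. For $r\ge8$ this action is unique up to equivalence, and $\operatorname{Aut}(A_r)$ is the symmetric group.

Next we choose a proper nontrivial subgroup $B_0$ of $S$.

- If all the $S_i$ act trivially on $\Delta$, take any nontrivial Sylow subgroup.
- Otherwise, if $r$ is prime, take a Sylow $r$-subgroup of $A_r$.
- Otherwise, take the stabilizer in $A_r$ of a partition of the $r$ points into at least two blocks of a common size at least two.

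In the last two cases $B_0$ is transitive on the $r$ points. In all three cases its conjugacy class in $S$ is invariant under $\operatorname{Aut}(S)$. In the third case, both facts hold because an odd permutation can be corrected by a transposition inside a block.

Let $B_i\le S_i$ be a copy of $B_0$, and define $B$ by $B/N'=B_1\times\dots\times B_k$. Each $B_i$ has the same orbits on $\Delta$ as $S_i$. Hence $B$ has the same orbits as $N$ on the $n$ points.

Conjugation by $G$ permutes the $S_i$ and respects the chosen conjugacy classes. So every $G$-conjugate of $B$ is an $N$-conjugate, and the Frattini argument gives $G=N\cdot N_G(B)$. The normalizer $N_G(B)$ is therefore transitive on the set of orbits of $N$. As it contains $B$, it is transitive on the $n$ points. It is a proper subgroup of $G$, because $B_1$ is not normal in $S_1$. This contradicts the minimality of $G$ and proves the claim.

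Let $\varpi$ be the set of primes larger than $D$. By the claim, each composition factor of $G$ has either all or none of the prime factors of its order in $\varpi$. A finite group with this property has a Hall $\varpi$-subgroup [16, Ch. 3]. That is, there is a subgroup $U$ whose order has only prime factors in $\varpi$ and whose index has none.

The order of $U$ is coprime to $v$, and $U$ contains a Sylow $p$-subgroup of $G$ for every $p>D$. By Proposition 5, every orbit of $U$ has length divisible by $n/v$. Thus $U$ has at most $v$ orbits. ∎

### C. Proof of Lemma 13

We use two published consequences of the classification.

- Cameron, Neumann and Teague [17]: the number of $m\le x$ for which some primitive group of degree $m$ is neither alternating nor symmetric is $2\pi(x)+O(\sqrt x)$, where $\pi(x)$ counts the primes up to $x$.
- Guralnick [18]: if a non-abelian simple group has a subgroup of prime index $m$ and is not $A_m$, then $m$ is $11$, $23$, or $(q^d-1)/(q-1)$ with $q$ a prime power and $d\ge2$.

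The degrees counted in the first result include $p$ and $p+1$ for every prime $p\ge5$. So only $O(\sqrt x)$ of them are of neither form. The primes listed in the second result also number $O(\sqrt x)$ up to $x$, since $d=2$ forces $q$ to be a power of 2.

Hence $\mathcal E$ has $O(\sqrt x)$ members up to $x$ that are not of the form $p+1$. Their reciprocals have a finite sum, so their contribution to $\delta(D)$ tends to 0. It remains to treat divisors $p+1\ge D$. Erdős and Wagstaff [19] proved the corresponding statement for $p-1$, and we follow their idea of counting prime factors.

Let $\Omega(n,y)$ be the number of prime factors of $n$ up to $y$, counted with multiplicity. Call $n$ *regular* if $\Omega(n,y)\le1.1\log\log y$ for all $y\ge D$. The Turán–Kubilius inequality [20, Ch. III.3] gives
$$\sum_{n\le x}\big(\Omega(n,y)-\log\log y\big)^2\ll x\log\log y\qquad(16\le y\le x).$$
Apply it at $y=x$ and at the points $y_k=\exp\exp(k^2)\le x$. Only $O(x/k^2)$ integers $n\le x$ have $\Omega(n,y_k)>1.05k^2$. The function $\Omega(n,y)$ is nondecreasing in $y$ and constant for $y\ge x$, and $(k+1)^2/k^2\to1$. So the upper density of the irregular integers tends to 0 as $D\to\infty$.

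Brun's sieve [21, Thm. 2.2] gives, uniformly for $X\ge1$ and all sets $\mathcal S$ of primes up to $y$,
$$
\#\{c\le X:\ c\text{ has no prime factor in }\mathcal S\}\ll X\prod_{\ell\in\mathcal S,\ \ell\le X}\Big(1-\frac1\ell\Big),
$$
$$
\#\{p\le y:\ p+1\text{ has no prime factor in }\mathcal S\}\ll\frac y{\log y}\prod_{\ell\in\mathcal S}\Big(1-\frac1\ell\Big).
$$
Average over a random set $\mathcal S$ that contains each prime up to $y$ independently with probability $1/2$. An integer $c$ avoids $\mathcal S$ with probability at least $2^{-\Omega(c,y)}$. By Mertens' theorem,
$$
\sum_{c\le X}2^{-\Omega(c,y)}\ll\frac X{\sqrt{\log\min(y,2X)}},\qquad
\sum_{p\le y}2^{-\Omega(p+1,y)}\ll\frac y{(\log y)^{3/2}}. \tag{4}
$$

Let $n=(p+1)c\le x$ be regular, with $p+1\ge D$. Let $y$ be the power of 2 with $y/2<p+1\le y$. Then $D\le y<2x$ and $c\le2x/y$. Since $1.1\log2<0.77$, regularity gives
$$1\le(\log y)^{0.77}\,2^{-\Omega(p+1,y)}\,2^{-\Omega(c,y)} .$$
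By (4), the number of such $n$ for a given $y$ is
$$\ll\frac{x}{(\log y)^{0.73}\sqrt{\log\min(y,4x/y)}} .$$
The sum over the powers of 2 with $D\le y\le2\sqrt x$ is $O\big(x(\log D)^{-0.23}\big)$. The sum over those with $2\sqrt x<y<2x$ is $O\big(x(\log x)^{-0.23}\big)$. Divide by $x$, let $x\to\infty$, and then let $D\to\infty$. ∎
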